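# ON THE FISHER CONSISTENCY OF MULTI-INDEX ADDITIVE MODELS: A CHARACTERIZATION OF THE NORMAL AND $t$ DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multi-index additive model, or projection pursuit regression, is often used to estimate the central space although the true link may not be additive. Simulations in Liang (2022) suggest that this is safe. We determine the covariate distributions for which it is safe for every link.

Suppose that there are at least three covariates with finite second moments, and that their density vanishes off an open convex set and is locally bounded away from zero on it. Fix any number of unrestricted ridge functions. We prove that the population least squares fit depends only on the central space, for every link, if and only if the covariates are multivariate normal or multivariate $t$. For every other such distribution, including every other elliptical one, there is a smooth two-index link for which every population fit depends on an irrelevant direction.

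The same dichotomy holds for the posterior of a two-index spline model with bounded coefficients and sufficiently many knots, and for the population likelihood of the single-index model for a binary response. We also give a spherical example in which all the fitted indexes are orthogonal to the central space.

# CHAPTER 1

# INTRODUCTION

A regression with many covariates becomes much easier to study when the response depends on only a few linear combinations of them. The multi-index model expresses this as

$$Y_i=F(X_i)+\epsilon_i,\qquad F(x)=f(P_{\mathcal S}x), \tag{1.0-1}$$

where $X_i\in\mathbb R^p$, the error $\epsilon_i$ is independent of $X_i$, and $P_{\mathcal S}$ is the orthogonal projection on a subspace $\mathcal S$. The smallest such subspace is the central space.

A basic requirement for an estimator of $\mathcal S$ is Fisher consistency: at the population level, it should not use directions outside $\mathcal S$. Linear fits and sliced inverse regression have this property for all elliptical covariate distributions (Li & Duan (1989); Li (1991); Cook & Li (2002)). Yin et al. (2008) also work with elliptical covariates when they extract directions one at a time by an information criterion. Methods that estimate the whole multivariate link need no symmetry, at the price of multivariate smoothing (Xia et al. (2002); Dalalyan et al. (2008)).

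Between these two approaches lies the multi-index additive model

$$Y_i=f_1(X_i'\beta_1)+\cdots+f_D(X_i'\beta_D)+\epsilon_i, \tag{1.0-2}$$

which is the projection pursuit regression of Friedman & Stuetzle (1981). For $D=1$ it is the single-index model, fitted by least squares in Ichimura (1993) and by Bayesian methods in Antoniadis et al. (2004) and Dhara et al. (2020). Liang (2022) developed a Bayesian spline version of (1.0-2), the BMIAM. The theory there assumes an additive truth, but Section 5.1 of that work reports accurate estimation of the central space for links that are described as non-additive.

In this article, we ask how far that robustness extends. Experience with linear fits suggests that it should hold for all elliptical covariates. It does not. Among distributions with $p\ge3$, finite variance and a density that is locally bounded below on the interior of a convex support, it holds exactly for the normal and $t$ families. The answer is the same for every $D\ge1$, and links with two indexes already detect every other distribution.

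The normal case of the positive result follows at once from independence, and we claim no novelty for it. Gaussian conditional expectations also underlie the analysis of projection approximation in Donoho & Johnstone (1989). To our knowledge, the $t$ case and the converse are new.

Several ingredients of the proofs are known.

- The $t$ case uses a random coefficient representation, which is familiar from the matrix-variate distribution theory in Dawid (1981).
- The converse uses differential operators that annihilate sums of ridge functions, as in Diaconis & Shahshahani (1984). It adds perturbations at lacunary frequencies, in the spirit of the non-inequalities of de Leeuw & Mirkil (1964).
- Our main step shows that Fisher consistency forces conditional second moments to be convex quadratic polynomials. The passage from there to the two families adapts Eaton (1986), Cambanis et al. (1981) and Arellano-Valle & Bolfarine (1995), and we include its proof.

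Chapter 2 treats a continuous response and Chapter 3 a binary response. Chapter 4 gives examples, and Chapter 5 discusses the limits of the results. All proofs are in the appendix.

# CHAPTER 2

# MULTI-INDEX ADDITIVE MODEL FOR CONTINUOUS RESPONSE VARIABLE

## 2.1 Model Representation and Population Fits

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_X)$, and $|\cdot|$ for the Euclidean norm. For a subspace $\mathcal S$ with $1\le\dim\mathcal S<p$, let $L^2_{\mathcal S}$ be the square integrable functions of $P_{\mathcal S}X$. The additive model is

$$\mathcal R_D=\Big\{\sum_{d=1}^Df_d(x'\beta_d):\ |\beta_d|=1,\ \mathrm Ef_d(X'\beta_d)^2<\infty\Big\}. \tag{2.1-1}$$

Let $\mathcal R_D(\mathcal S)$ be the subclass with all indexes in $\mathcal S$, and define

$$\rho_D(F)=\inf_{g\in\mathcal R_D}\|F-g\|,\qquad \rho_D(F;\mathcal S)=\inf_{g\in\mathcal R_D(\mathcal S)}\|F-g\|. \tag{2.1-2}$$

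These infima need not be attained, because indexes can merge. We call $g_n\in\mathcal R_D$ a *minimizing sequence* if $\|F-g_n\|\to\rho_D(F)$. A *population fit* is a weak limit in $L^2(P_X)$ of a minimizing sequence.

Minimizing sequences are bounded, so population fits always exist. Every population fit $g$ satisfies $\|F-g\|\le\rho_D(F)$, and every exact minimizer is a population fit.

We say that $\mathcal R_D$ is *Fisher consistent* under $P_X$ if, for every $\mathcal S$ and every $F\in L^2_{\mathcal S}$, all population fits belong to $L^2_{\mathcal S}$.

## 2.2 Likelihood Function and Prior Distributions

For the posterior result we take $D=2$, the size of the two non-additive designs in Liang (2022). The data are independent draws from (1.0-1) with $\epsilon_i\sim\mathcal N(0,\sigma_0^2)$ and $\sigma_0>0$. The working likelihood is that of (1.0-2) with $\mathcal N(0,\sigma^2)$ errors.

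Let $B$ be the centered cardinal B-spline of a fixed degree $b\ge1$. At resolution $k$, the ridge functions are

$$f_d(t)=\sum_{|j|\le k^2}\eta_{d,j}B(kt-j),\qquad |\eta_{d,j}|\le k. \tag{2.2-3}$$

The variance $\sigma^2$ has an $IG(a_\sigma,b_\sigma)$ prior. Independently, $(\beta_1,\beta_2,\eta)$ has any prior that charges every nonempty open set, after $(\beta_d,f_d)$ is identified with $(-\beta_d,f_d(-\,\cdot))$. The uniform angle prior and the random walk prior of the BMIAM qualify, once the latter is restricted to the box in (2.2-3).

Denote the posterior by $\Pi_k(\cdot\mid\mathbf X,\mathbf Y)$. Let $P_\beta$ be the projection on the span of $\beta_1,\beta_2$. As in Liang (2022), we measure the error by

$$\Delta(\beta)=\mathrm{trace}\{(P_\beta-P_{\mathcal S})^2\}.$$

## 2.3 Fisher Consistency for the Central Space

Normal and $t$ distributions below may have any location and any positive definite scale matrix.

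**Theorem 1.** *Let $X$ be multivariate normal, or multivariate $t$ with any $\nu>0$ degrees of freedom. Then $\mathcal R_D$ is Fisher consistent for every $D\ge1$. Moreover, $\rho_D(F)=\rho_D(F;\mathcal S)$ for every $\mathcal S$ and every $F\in L^2_{\mathcal S}$.*

Under these two laws, the irrelevant covariates can be written as an affine function of the relevant ones, with independent random coefficients. Fixing the coefficients turns every ridge function into a ridge function of the relevant covariates.

For the converse we need the following conditions.

**Assumptions:**

**A1.** $p\ge3$;

**A2.** $X$ has a density that vanishes outside an open convex set $\Omega$ and is bounded away from zero on every compact subset of $\Omega$;

**A3.** $\mathrm E|X|^2<\infty$.

Assumption **A1** leaves room for a direction outside a plane. Assumption **A2** allows bounded and unbounded supports, and it requires no smoothness of the density.

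**Theorem 2.** *Suppose that **A1**–**A3** hold and that $X$ is neither multivariate normal nor multivariate $t$. For every $D\ge1$, there are a plane $\mathcal S$ and a link $F(x)=f(P_{\mathcal S}x)$, with $f$ infinitely differentiable and compactly supported on $\mathcal S$, such that*

$$\rho_D(F)<\rho_D(F;\mathcal S) \tag{2.3-4}$$

*and no population fit of $F$ belongs to $L^2_{\mathcal S}$.*

Hence, under **A1**–**A3** and for each fixed $D$,

$$\mathcal R_D\text{ is Fisher consistent}\iff X\text{ is multivariate normal or multivariate }t.$$

The central space of the link in Theorem 2 is the whole plane $\mathcal S$, since a single ridge function would be its own fit.

## 2.4 Posterior Consistency of Central Space Estimation

**Theorem 3.** *Consider the model of Section 2.2.*

*(a) Let $X$ be as in Theorem 1. Let $\mathcal S$ be a plane, and let $F\in L^2_{\mathcal S}$ not be a single ridge function. For every $\delta>0$ there is $k_0$ such that, for each fixed $k\ge k_0$,*

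$$\Pi_k(\Delta(\beta)>\delta\mid\mathbf X,\mathbf Y)\to0\quad\text{almost surely as }n\to\infty.$$

*(b) Let $X$, $\mathcal S$ and $F$ be as in Theorem 2 with $D=2$. There are $\delta>0$ and $k_0$ such that, for each fixed $k\ge k_0$,*

$$\Pi_k(\Delta(\beta)>\delta\mid\mathbf X,\mathbf Y)\to1\quad\text{almost surely as }n\to\infty.$$

In case (b), the number $\delta$ does not depend on $k$, so adding knots does not remove the error.

# CHAPTER 3

# SINGLE-INDEX MODEL FOR BINARY RESPONSE VARIABLE

Chapter 3 of Liang (2022) uses the probit model $P(Y=1\mid X)=\Phi(f(X'\beta)/\sigma)$. When $f$ is unrestricted, the supremum over $f$ of its population log-likelihood is a constant plus the mutual information $I(\beta)$ between $Y$ and $X'\beta$. The population indexes are therefore the maximizers of $I$.

**Theorem 4.**

*(a) Let $X$ be as in Theorem 1, and let $P(Y=1\mid X)$ be a nonconstant function of $P_{\mathcal S}X$. Then $I(\beta)<\sup_{\gamma\in\mathcal S}I(\gamma)$ for every $\beta\notin\mathcal S$.*

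*(b) Let $X$ be as in Theorem 2. There are a plane $\mathcal S$ and a binary response, with $P(Y=1\mid X)$ a smooth function of $P_{\mathcal S}X$ taking values in $[1/4,3/4]$, such that*

$$\sup_{\gamma\in\mathcal S}I(\gamma)<\sup_{\beta\in\mathbb R^p}I(\beta).$$

In particular, ellipticity alone does not place the global maximizer of the information criterion in the central space.

# CHAPTER 4

# EXAMPLES

## 4.1 Two Links with Zero Approximation Error

Write $u=x'\beta_1$ and $v=x'\beta_2$. The non-additive links of Liang (2022), Designs 6 and 7, are $u(1+v)$ and $u\,G'(v)$, where $G'(v)=\{0.5+(1.5+v)^2\}^{-1}$. They satisfy

$$u(1+v)=\frac{(u+v+1)^2-(u-v-1)^2}{4},\qquad u\,G'(v)=\lim_{\tau\to0}\frac{G(v+\tau u)-G(v)}{\tau}.$$

The limit holds in $L^2(P_X)$ by dominated convergence. Thus $\rho_2(F)=0$ for both links under every covariate distribution used there. The failure in Theorem 2 requires $\rho_D(F)>0$, so these two designs could not reveal it.

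## 4.2 A Fit Orthogonal to the Central Space

The failure can be complete, even for spherical covariates and a quadratic link.

**Proposition 1.** *Let $X$ be uniform on the unit ball of $\mathbb R^p$, and let $F(x)=x_1^2+\cdots+x_K^2$ with $p/2+1<K\le p-D$. Every population fit has the form*

$$c-\frac{K}{p+2-D}\sum_{d=1}^D(x'\beta_d)^2,$$

*where $\beta_1,\dots,\beta_D$ are orthonormal and orthogonal to the central space $\mathrm{span}(e_1,\dots,e_K)$.*

For instance, with $p=10$, $K=7$ and $D=3$, the fit uses the three irrelevant covariates and none of the seven relevant ones.

# CHAPTER 5

# DISCUSSION

A linear fit stays in the central space for all elliptical covariates. Under **A1**–**A3**, freeing the ridge functions reduces this class to the normal and $t$ families, whatever the number of indexes. A guarantee for the BMIAM with many knots and an arbitrary link must therefore restrict the covariates to these families. Outside them, it must restrict the link.

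Theorem 2 gives a positive bias but does not quantify it. Its links oscillate at many scales, and the bias may be small for covariates close to normal. It would be useful to bound the bias in terms of the departure of the conditional second moments from convex quadratics.

Theorem 3 takes the limit in $n$ at a fixed resolution, uses bounded spline coefficients, and gives no rate. The converse does not cover covariates with infinite variance or without a density. On a finite support the question degenerates, because any index with distinct projections interpolates every link.

# APPENDIX

Two facts are used throughout. First, an invertible affine change of the covariates preserves $\mathcal R_D$, the dimension of the central space, Assumptions **A1**–**A3**, and the normal and $t$ families. Second, $C_c^\infty(\mathbb R)$ is dense in $L^2$ of any law on the line. Hence every member of $\mathcal R_D$ is a norm limit of sums with the same indexes and with ridge functions in $C_c^\infty(\mathbb R)$.

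## PROOF OF THEOREM 1

*Proof.* We may assume that $X$ is standard normal or has density proportional to $(\nu+|x|^2)^{-(\nu+p)/2}$. Write $X=(Z,W)$, where $Z\in\mathbb R^K$ contains the coordinates in $\mathcal S$.

Let $\xi_0\in\mathbb R^{p-K}$ and $\Gamma\in\mathbb R^{(p-K)\times K}$ have independent standard normal entries. In the $t$ case, let $\chi^2$ be chi-squared with $\nu+K$ degrees of freedom. Take $Z,\xi_0,\Gamma,\chi$ independent, and put

$$(\Xi,\xi)=(0,\xi_0)\ \text{ in the normal case},\qquad(\Xi,\xi)=(\Gamma/\chi,\ \sqrt\nu\,\xi_0/\chi)\ \text{ in the }t\text{ case}.$$

In the $t$ case, the density of $W$ given $Z=z$ is proportional to $\{1+|w|^2/(\nu+|z|^2)\}^{-(\nu+p)/2}$. This is the law of $\sqrt{\nu+|z|^2}\,\xi_0/\chi$, which is also the law of $\Xi z+\xi$. In both cases we may therefore take

$$W=\Xi Z+\xi,\qquad(\Xi,\xi)\text{ independent of }Z. \tag{A.1}$$

Let $\mathcal A$ be the $\sigma$-field generated by $(\Gamma,\chi)$ in the $t$ case, and the trivial $\sigma$-field in the normal case. Given $\mathcal A$, the matrix $\Xi$ is fixed and $\xi$ is a nondegenerate normal vector. Define $X^*=(Z,W^*)$ by replacing $\xi_0$ in (A.1) with an independent copy.

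Let $g=\sum_df_d(x'\beta_d)$ have bounded continuous ridge functions, and write $\beta_d=(\beta_d^z,\beta_d^w)$. Then

$$g_{\mathcal A}(z):=\mathrm E\{g(z,\Xi z+\xi)\mid\mathcal A\}=\sum_d\mathrm E\big\{f_d\big(z'(\beta_d^z+\Xi'\beta_d^w)+\xi'\beta_d^w\big)\,\big|\,\mathcal A\big\}$$

belongs to $\mathcal R_D(\mathcal S)$ for each realization of $\mathcal A$. Decomposing the variance given $(Z,\mathcal A)$ yields

$$\|F-g\|^2=\mathrm E\|F-g_{\mathcal A}\|^2+\tfrac12\mathrm E\{g(X)-g(X^*)\}^2\ge\rho_D(F;\mathcal S)^2+\tfrac12\mathrm E\{g(X)-g(X^*)\}^2. \tag{A.2}$$

By approximation, the inequality holds for all $g\in\mathcal R_D$. It follows that $\rho_D(F)=\rho_D(F;\mathcal S)$, and that $g_n(X)-g_n(X^*)\to0$ in $L^2$ along every minimizing sequence.

The map $g\mapsto g(X)-g(X^*)$ is bounded and linear, so it is weakly continuous. Every population fit thus satisfies $g(Z,W)=g(Z,W^*)$ almost surely. Since $(Z,W,W^*)$ has a positive density, Fubini's theorem shows that $g\in L^2_{\mathcal S}$. □

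## PROOF OF THEOREM 2

Assume **A1**–**A3**, and standardize $X$ to have mean zero and identity covariance.

Fix a plane $\mathcal S$ with orthonormal coordinates $z=(u,v)$, and write $Z=(U,V)$ for the coordinates of $P_{\mathcal S}X$. Let $\Omega_{\mathcal S}$ be the projection of $\Omega$, and let $q$ be the density of $Z$. By **A2**, $q$ is bounded away from zero on compact subsets of the open convex set $\Omega_{\mathcal S}$. Consequently, for each such compact set $A$,

$$\int_A|r|\,dz\le C_A\|r\|\qquad\text{for all }r\in L^2_{\mathcal S}. \tag{A.3}$$

Let $\mathcal K_{\mathcal S}$ be the set of functions in $L^2_{\mathcal S}$ that are weak limits of sequences in $\mathcal R_D$. It contains $\mathcal R_D(\mathcal S)$, and it contains every population fit that belongs to $L^2_{\mathcal S}$.

A *form* is a real homogeneous polynomial of degree $D$ in two variables. For a form $L$, let $|L|$ be the Euclidean norm of its coefficients, and write $L(\partial)=L(\partial_u,\partial_v)$.

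**Lemma 1.** *For every $g\in\mathcal K_{\mathcal S}$ there is a nonzero form $L$ such that $L(\partial)g=0$ on $\Omega_{\mathcal S}$, in the sense of distributions.*

*Proof.* Let $g_n=\sum_df_{nd}(x'\beta_{nd})$ converge weakly to $g$. We may take the $f_{nd}$ smooth. The space of forms has dimension $D+1$, so some $L_n$ with $|L_n|=1$ vanishes at the $\mathcal S$-components of all $D$ indexes. Then $L_n(\partial)g_n=0$ on $\mathbb R^p$. Along a subsequence, $L_n\to L$ with $|L|=1$.

Let $q_X$ be the density of $X$ and let $\varphi\in C_c^\infty(\Omega)$. By **A2**, $L_n(\partial)\varphi/q_X$ converges in norm to $L(\partial)\varphi/q_X$. Hence

$$\int g\,L(\partial)\varphi\,dx=\lim_n\int g_n\,L_n(\partial)\varphi\,dx=0.$$

Since $g$ depends only on $z$, product test functions give $L(\partial)g=0$ near every point of $\Omega_{\mathcal S}$. □

We now construct the links. Fix

$$\psi\in C_c^\infty(\Omega_{\mathcal S})\qquad\text{with}\qquad\int\psi\,dz\ge0. \tag{A.4}$$

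Take $\alpha,\lambda\in(0,1]$, an integer $N$, signs $s_1,\dots,s_N\in\{-1,1\}$, and frequencies $\omega_l=2^l$. Define

$$G_0(z)=\sum_{d=0}^{D-1}\cos(u+dv),\qquad G_1(z)=\alpha\sum_{l=1}^N\frac{s_l}{\omega_l}\cos(\omega_lu),\qquad G=G_0+G_1.$$

The function $G_1$ shares its index with the term $d=0$, so $G\in\mathcal R_D(\mathcal S)$. Also $|G_1|\le\alpha$. The form

$$L_0(\zeta_1,\zeta_2)=\zeta_2\prod_{d=1}^{D-1}(\zeta_1-\zeta_2/d)$$

vanishes at $(1,d)$ for $d=0,\dots,D-1$. Thus $L_0(\partial)G_0=L_0(\partial)G_1=0$. Next define

$$\Psi_l=(-1)^{D-1}\omega_l^{1-2D}\,\psi\cos(\omega_lu),\qquad H_l=L_0(\partial)^2\Psi_l,\qquad h=\frac{\lambda}{q}\sum_{l=1}^Ns_lH_l.$$

The link is $F=G+h$.

Below, $C$ and the constants in $O(\cdot)$ depend only on $D$, $\psi$, the coordinates and the law of $X$. In particular, they do not depend on $N$, $\alpha$, $\lambda$ or the signs.

The operator $L_0(\partial)^2$ is $\partial_v^2$ times an operator of order $2D-2$ in which $\partial_u^{2D-2}$ has coefficient one. Leibniz's rule therefore gives, uniformly in $z$,

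$$H_l=\omega_l^{-1}\,\psi_{vv}\cos(\omega_lu)+O(\omega_l^{-2}). \tag{A.5}$$

Each $H_l$ is supported in the support of $\psi$, so $h$ is bounded. Moreover, $\int H_lG\,dz=0$.

The next lemma shows that $G$ is a best fit within the plane, however many frequencies are used.

**Lemma 2.** *There are $\alpha_0,\lambda_0>0$, independent of $N$ and of the signs, such that for $\alpha\le\alpha_0$ and $\lambda\le\lambda_0$,*

$$\|F-g\|\ge\|h\|\qquad\text{for all }g\in\mathcal K_{\mathcal S}.$$

*Proof.* Put $r=g-G$. Since $\|F-g\|^2=\|h\|^2-2\langle h,r\rangle+\|r\|^2$, it is enough to prove

$$\langle h,r\rangle=\lambda\sum_{l=1}^Ns_l\int H_l\,r\,dz\le C\lambda\|r\|^2. \tag{A.6}$$

Take $L$ from Lemma 1, scaled so that $|L|=|L_0|$ and its coefficient vector has a nonnegative inner product with that of $L_0$. Put $Q=L_0-L$ and $\theta=|Q|$. Then $\theta\le\sqrt2\,\mathrm{dist}(L,\mathbb RL_0)$.

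**Step 1: the bound $\theta\le C\|r\|$.** From $L(\partial)g=0$ and $L_0(\partial)G_1=0$ we obtain

$$\sum_{d=0}^{D-1}L(1,d)\cos^{(D)}(u+dv)=L(\partial)G_0=-L(\partial)r+Q(\partial)G_1.$$

The $D$ functions $\cos^{(D)}(u+dv)$ are linearly independent on every disc. Choose fixed test functions in $C_c^\infty(\Omega_{\mathcal S})$ that are dual to them, and integrate the identity against these. By (A.3) and $|G_1|\le\alpha$,

$$\max_d|L(1,d)|\le C\|r\|+C\alpha\theta.$$

The linear map $L\mapsto(L(1,d))_{d=0}^{D-1}$ has kernel $\mathbb RL_0$. Hence $\theta\le C\|r\|+C\alpha\theta$, which proves the bound when $\alpha_0$ is small.

**Step 2: frequencies with $\omega_l\theta>1$.** By (A.3) and (A.5), $|\int H_lr\,dz|\le C\|r\|/\omega_l$. These terms form a geometric series, with sum at most $C\theta\|r\|$.

**Step 3: frequencies with $\omega_l\theta\le1$.** We have $L_0^2=Q^2+L(L+2Q)$ and $L(\partial)g=0$. Therefore

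$$\int H_l\,r\,dz=\int H_l\,g\,dz=\int r\,Q(\partial)^2\Psi_l\,dz+\int\Psi_l\,Q(\partial)^2G\,dz. \tag{A.7}$$

Since $|Q(\partial)^2\Psi_l|\le C\theta^2\omega_l$, the first integral on the right is at most $C\theta^2\omega_l\|r\|$ in absolute value. Its sum over $\omega_l\theta\le1$ is at most $C\theta\|r\|$.

For the second integral, direct differentiation gives

$$\begin{aligned}
s_l\int\Psi_l\,Q(\partial)^2G\,dz={}&-s_l\,\omega_l^{1-2D}\sum_{d=0}^{D-1}Q(1,d)^2\int\psi\cos(\omega_lu)\cos(u+dv)\,dz\\
&-\alpha\,Q(1,0)^2\sum_{j=1}^Ns_ls_j\Big(\frac{\omega_j}{\omega_l}\Big)^{2D-1}\int\psi\cos(\omega_lu)\cos(\omega_ju)\,dz.
\end{aligned}$$

We bound three groups of terms.

- The first line is at most $C\theta^2/\omega_l$ in absolute value.
- For $j\ne l$, we have $|\omega_j\pm\omega_l|\ge\omega_j/2$. Integrating by parts $2D$ times bounds the integral by $C\omega_j^{-2D}$. The term is then at most $C\theta^2/(\omega_j\omega_l)$ in absolute value.
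- For $j=l$, the integral equals $\frac12\int\psi\,dz+O(\omega_l^{-1})$. By (A.4), the term is bounded above by $C\theta^2/\omega_l$.

Thus $s_l\int\Psi_lQ(\partial)^2G\,dz\le C\theta^2/\omega_l$, and the sum over $l$ is at most $C\theta^2$.

Steps 2 and 3 give $\langle h,r\rangle\le C\lambda(\theta\|r\|+\theta^2)$. Step 1 now proves (A.6). □

Within the plane, the contributions of the frequencies are summable. When an index is tilted out of the plane, they can add up in proportion to $N$.

For $a\in\mathbb R^p$, put $T=X'a$ and $m_a(z)=\mathrm E(T^2\mid Z=z)$. By **A3** and the local lower bound on $q$, the function $m_a$ is locally integrable on $\Omega_{\mathcal S}$.

**Lemma 3.** *Suppose that $\psi$ satisfies (A.4) and that $J:=\int\psi_{vv}\,m_a\,dz<0$ for some $a$. Then one can choose $\alpha\le\alpha_0$, $\lambda\le\lambda_0$, $N$ and the signs so that $\rho_D(F)<\|h\|$.*

*Proof.* The ridge function of $G$ in the direction $u$ is

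$$f_0(u)=\cos u+\alpha\sum_{l=1}^Ns_l\,\omega_l^{-1}\cos(\omega_lu).$$

Let $g_\tau\in\mathcal R_D$ be obtained from $G$ by replacing $f_0(u)$ with $f_0(u+\tau x'a)$. The functions $h$, $f_0'$ and $f_0''$ are bounded, and $\mathrm ET^2<\infty$. By dominated convergence, as $\tau\to0$,

$$\tfrac12\big(\|F-g_\tau\|^2+\|F-g_{-\tau}\|^2\big)=\|h\|^2-\tau^2M+o(\tau^2),$$

where

$$M=\mathrm E\{h(Z)f_0''(U)T^2\}-\mathrm E\{f_0'(U)^2T^2\}.$$

It suffices to make $M$ positive.

Average $M$ over the $2^N$ choices of signs, and call the result $\overline M$. All terms containing a single sign, or two different signs, cancel. The average of $f_0'^2$ is at most $1+N\alpha^2$. Hence

$$\overline M\ge-\lambda\alpha\sum_{l=1}^N\omega_l\int H_l\cos(\omega_lu)\,m_a\,dz-(1+N\alpha^2)\,\mathrm ET^2.$$

By (A.5) and the Riemann–Lebesgue lemma,

$$\omega_l\int H_l\cos(\omega_lu)\,m_a\,dz\to J/2\qquad\text{as }l\to\infty.$$

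Take $\lambda=\lambda_0$, and take $\alpha\le\alpha_0$ so small that $\alpha\,\mathrm ET^2\le\lambda|J|/4$. For all large $N$,

$$\overline M\ge N\lambda\alpha|J|/8-\mathrm ET^2>0.$$

Some choice of signs therefore has $M>0$. □

**Lemma 4.** *Suppose that, for every plane $\mathcal S$ and every $a\in\mathbb R^p$, the function $m_a$ agrees almost everywhere on $\Omega_{\mathcal S}$ with a convex polynomial of degree at most two. Then $X$ is multivariate normal or multivariate $t$.*

*Proof.* Let $a$ be a unit vector orthogonal to $\mathcal S$. Put $W=X'a$ and $\mu(z)=\mathrm E(W\mid Z=z)$.

Apply the hypothesis to $W$, $W+U$ and $W+V$. It follows that $u\mu$ and $v\mu$ agree almost everywhere with polynomials $R_1$ and $R_2$ of degree at most two. Since $vR_1=uR_2$, the variable $u$ divides $R_1$, so $\mu$ is affine. As $W$ is centered and uncorrelated with $Z$, we conclude that $\mu=0$.

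Now let $t\perp a$. By **A1**, some plane contains $t$ and is orthogonal to $a$. Thus $\mathrm E\{(X'a)e^{it'X}\}=0$. The gradient of the characteristic function at $t$ is therefore parallel to $t$, and $X$ is spherically distributed.

The set $\Omega_{\mathcal S}$ is open and convex and carries the law of $Z$, so it contains the mean $0$. By spherical symmetry and the hypothesis,

$$\mathrm E(W^2\mid Z=z)=\kappa_0+\kappa_1|z|^2,\qquad\kappa_0\ge0,\quad\kappa_1\ge0,\quad\kappa_0+2\kappa_1=1.$$

For $\varphi\in C_c^\infty(\mathbb R^2)$, the expectation of $W\varphi(U,V)$ is unchanged by rotations of $(U,W)$. Differentiating in the angle gives $\mathrm E\{U\varphi(Z)\}=\mathrm E\{W^2\partial_u\varphi(Z)\}$. The same identity holds with $V$ and $\partial_v$. In the sense of distributions on all of $\mathbb R^2$, this says

$$\nabla\{(\kappa_0+\kappa_1|z|^2)\,q(z)\}=-z\,q(z).$$

On the connected set $\mathbb R^2\setminus\{0\}$, an integrating factor gives

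$$q(z)\propto e^{-|z|^2/2}\quad\text{if }\kappa_1=0,\qquad q(z)\propto(\kappa_0+\kappa_1|z|^2)^{-1-1/(2\kappa_1)}\quad\text{if }\kappa_1>0.$$

In the second case, integrability at the origin forces $\kappa_0>0$. So $Z$ is bivariate normal, or bivariate $t$ with $1/\kappa_1$ degrees of freedom. A spherical distribution is determined by any one-dimensional marginal, which completes the proof. □

*Proof of Theorem 2.* We claim that some plane $\mathcal S$ and some $F\in L^2_{\mathcal S}$ satisfy

$$\rho_D(F)<\mathrm{dist}(F,\mathcal K_{\mathcal S}). \tag{A.8}$$

Suppose not. By Lemmas 2 and 3, for every plane, every choice of orthonormal coordinates in it, and every $a$,

$$\int\psi_{vv}\,m_a\,dz\ge0\qquad\text{whenever }\psi\in C_c^\infty(\Omega_{\mathcal S})\text{ and }\int\psi\,dz\ge0.$$

Applying this to $\pm\psi$ shows that the distribution $\partial_v^2m_a$ vanishes on all test functions with integral zero. It is therefore a constant, and the constant is nonnegative.

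The direction $v$ in $\mathcal S$ was arbitrary, so the Hessian of $m_a$ is a constant positive semidefinite matrix. As $\Omega_{\mathcal S}$ is connected, $m_a$ agrees almost everywhere with a convex polynomial of degree at most two. Lemma 4 then makes $X$ normal or $t$, a contradiction. This proves the claim.

Both sides of (A.8) are Lipschitz in $F$, and $C_c^\infty(\mathbb R^2)$ is dense in $L^2_{\mathcal S}$. We may thus take the link smooth and compactly supported. Since $\mathcal R_D(\mathcal S)\subset\mathcal K_{\mathcal S}$, inequality (A.8) implies (2.3-4).

Finally, a population fit $g\in L^2_{\mathcal S}$ would belong to $\mathcal K_{\mathcal S}$ and satisfy $\|F-g\|\le\rho_D(F)$. This contradicts (A.8). □

## PROOF OF THEOREM 3

*Proof.* The first step is the standard argument for misspecified posteriors (Berk (1966)). Fix $k$, and let $g_\vartheta$ be the regression function with parameter $\vartheta=(\beta_1,\beta_2,\eta)$. Put

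$$r_k=\min_\vartheta\|F-g_\vartheta\|^2,\qquad\mathcal V_k=\{\vartheta:\|F-g_\vartheta\|^2\le r_k+1/k\}.$$

After integrating out $\sigma^2$, the posterior density with respect to the prior is proportional to

$$\Big[\frac{2b_\sigma}{n}+\frac1n\sum_{i=1}^n\{Y_i-g_\vartheta(X_i)\}^2\Big]^{-a_\sigma-n/2}.$$

The parameter space is compact, and $g_\vartheta(x)$ is uniformly bounded and continuous in $\vartheta$. By the uniform strong law, the bracket converges almost surely and uniformly to $\sigma_0^2+\|F-g_\vartheta\|^2$. The open set where $\|F-g_\vartheta\|^2<r_k+1/(2k)$ has positive prior mass. Hence $\Pi_k(\mathcal V_k\mid\mathbf X,\mathbf Y)\to1$ almost surely.

Every $f\in C_c^\infty(\mathbb R)$ is the uniform limit of $\sum_jf(j/k)B(kt-j)$, which satisfies (2.2-3) for large $k$. Thus $r_k\to\rho_2(F)^2$. Any parameters $\vartheta_i\in\mathcal V_{k_i}$ with $k_i\to\infty$ therefore give a minimizing sequence.

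Along a subsequence, this sequence converges weakly to a population fit $g$, and $P_\beta$ converges to a projection $P_*$ of rank at most two. The equations $(I-P_\beta)\nabla g_{\vartheta_i}=0$ pass to the limit exactly as in Lemma 1. So $(I-P_*)\nabla g=0$ on $\Omega$, where $\Omega=\mathbb R^p$ in part (a). Since $\Omega$ is convex, $g$ is a function of $P_*x$.

(a) Suppose that, for infinitely many $k$, the set $\mathcal V_k$ contains a parameter with $\Delta(\beta)>\delta$. Then we obtain a population fit $g$ with $P_*\ne P_{\mathcal S}$. By Theorem 1, $g$ is also a function of $P_{\mathcal S}x$. Its distributional gradient thus lies in a subspace of dimension at most one, so $g$ is a single ridge function and $F\ne g$.

By uniqueness of Fourier transforms, $F-g$ is not orthogonal to some function $\cos(x'\gamma+\phi)$. Adding a suitable multiple of this function to $g$ gives a member of $\mathcal R_2$ whose error is less than $\|F-g\|\le\rho_2(F)$. This is impossible. Hence $\Delta\le\delta$ on $\mathcal V_k$ for all large $k$.

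(b) If no suitable $\delta$ and $k_0$ existed, there would be $k_i\to\infty$ and $\vartheta_i\in\mathcal V_{k_i}$ with $\Delta\to0$. Then $P_*=P_{\mathcal S}$, and we would obtain a population fit in $L^2_{\mathcal S}$. This contradicts Theorem 2. □

## PROOF OF THEOREM 4

*Proof.* (a) Use the representation (A.1), and generate $Y$ from $Z$ and independent randomness. Then $(Y,Z)$ is independent of $(\mathcal A,\xi)$. For $\beta\notin\mathcal S$, we have $\beta^w\ne0$ and

$$X'\beta=Z'\gamma+\xi'\beta^w,\qquad\gamma=\beta^z+\Xi'\beta^w\in\mathcal S.$$

Revealing $(\mathcal A,\xi)$ can only increase the information about $Y$. Therefore

$$I(\beta)\le\mathrm E\,I(\gamma)\le\sup_{\mathcal S}I.$$

Suppose that the first inequality is an equality, and write $\pi(t)=P(Y=1\mid X'\beta=t)$. Strict concavity of the entropy gives

$$\pi(Z'\gamma+\xi'\beta^w)=P(Y=1\mid Z'\gamma,\mathcal A)\quad\text{almost surely}.$$

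Given $(Z,\mathcal A)$, the right side is fixed and $\xi'\beta^w$ is a nondegenerate normal variable. So $\pi$ is constant almost everywhere, and $I(\beta)=0$.

On the other hand, $\sup_{\mathcal S}I>0$. Otherwise $\mathrm E\{(Y-\mathrm EY)e^{it'Z}\}=0$ for all $t$, and $P(Y=1\mid Z)$ would be constant. In either case, $I(\beta)<\sup_{\mathcal S}I$.

(b) Take $\mathcal S$ and $F$ from Theorem 2 with $D=1$, and subtract the mean of $F$. Put $R(\beta)=\|\mathrm E(F\mid X'\beta)\|^2$. Inequality (2.3-4) says that $\sup_{\mathcal S}R<\sup_{\mathbb R^p}R$.

Let $P(Y=1\mid X)=\frac12+\tau F(X)$. The Kullback–Leibler divergence of a Bernoulli$(\frac12+y)$ law from a Bernoulli$(\frac12)$ law is $2y^2+O(y^4)$. Since $F$ is bounded and centered,

$$I(\beta)=2\tau^2R(\beta)+O(\tau^4)$$

uniformly in $\beta$. The claim follows for small $\tau>0$. □

## PROOF OF PROPOSITION 1

*Proof.* Let $\mathcal P$ be the orthogonal projection of $L^2(P_X)$ on the polynomials of degree at most two.

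For a unit vector $\beta$, the law of $X$ given $X'\beta=t$ is uniform on a $(p-1)$-dimensional ball with center $t\beta$ and radius $\sqrt{1-t^2}$. So $\mathrm E(\cdot\mid X'\beta)$ maps the range of $\mathcal P$ into itself. Being self-adjoint, it commutes with $\mathcal P$. Hence $\mathcal P$ maps each ridge function to a quadratic ridge function with the same index.

For $g\in\mathcal R_D$ we have

$$\|F-g\|^2=\|F-\mathcal Pg\|^2+\|g-\mathcal Pg\|^2,$$

and linear functions are orthogonal to even functions. The population fits are therefore the best approximations of $F$ in the closed set

$$\{c+x'Ax:\ A=A',\ \operatorname{rank}A\le D\}\subset\mathcal R_D.$$

For a symmetric matrix $M$, the moments of the uniform distribution give

$$\mathrm{Var}(X'MX)=\frac{2}{(p+2)(p+4)}\Big\{\operatorname{trace}M^2-\frac{(\operatorname{trace}M)^2}{p+2}\Big\}.$$

The expression in braces equals $\min_t\{\operatorname{trace}(M-tI)^2+2t^2\}$. We apply this with $M=P_{\mathcal S}-A$.

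For fixed $t$, the matrix $P_{\mathcal S}-tI$ has the eigenvalue $1-t$ with multiplicity $K$, and $-t$ with multiplicity $p-K$. Both multiplicities are at least $D$. By the Eckart–Young theorem, an optimal $A$ removes $D$ eigenvalues of largest modulus. The resulting value is the smaller of

$$K(1-t)^2+(p+2-K-D)\,t^2\qquad\text{and}\qquad(K-D)(1-t)^2+(p+2-K)\,t^2.$$

Their minima over $t$ are

$$\frac{K(p+2-K-D)}{p+2-D}\qquad\text{and}\qquad\frac{(K-D)(p+2-K)}{p+2-D}.$$

The first is strictly smaller, because $2K>p+2$. It is attained only at $t=K/(p+2-D)>1/2$. At this value, $|-t|>|1-t|$, so every optimal $A$ equals $-t$ times the projection on a $D$-dimensional subspace of $\mathcal S^\perp$. □
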